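\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\muAS}{\mu_{\mathrm{AS}}}
\newcommand{\sigAS}{\sigma^2_{\star,\mathrm{AS}}}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Square Suffices: A Direct Convergence Proof for the\\ Stochastic Proximal Point Method with Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
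\maketitle

\begin{abstract}
The stochastic proximal point method with arbitrary sampling (\alg{SPPM-AS}) converges linearly to a neighborhood of the solution of a strongly convex problem, for every stepsize and without smoothness. The shortest proof we know of has three stages: i) the solution is written as the prox of an auxiliary point, ii) the prox is shown to be a contraction, and iii) the resulting estimate is averaged and unrolled. We show that the first two stages can be omitted. The equation defining one step can be arranged so that each side is a sum of two vectors. The two on the left are orthogonal in expectation, and the two on the right have a nonnegative inner product. Squaring this equation proves the main theorem of Yi, Kharisov, Sokolov and Richt\'arik (2024), with the same assumptions and constants and with no auxiliary lemma.
\end{abstract}

\section{Introduction}

In cross-device federated learning, a server trains a model on data held by many clients, of which only a small \emph{cohort} takes part in any round. If $f_i$ is the loss of client $i$, the task is
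\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
\citet{yi2024} let each cohort communicate several times in order to compute a proximal step on its joint loss. Their main theorem states that the resulting method, \alg{SPPM-AS}, converges linearly to an explicit neighborhood of the minimizer $x_\star$ for every stepsize $\gamma>0$.

Their proof follows the contraction approach of \citet{khaled2023}, which \citet{sadiev2024} also use. It is the simplest route to the theorem that we know of, and it rests on two facts about the prox as a map: $\prox_{\gamma\varphi}$ sends $x+\gamma\nabla\varphi(x)$ to $x$, and it is $(1+\gamma\mu)^{-1}$-Lipschitz when $\varphi$ is $\mu$-strongly convex.

We use neither fact. Let $e_t=x_t-x_\star$ be the error. We split the cohort's gradient at the new iterate into its value $g_t$ at $x_\star$, the linear term $\mu e_{t+1}$, and a remainder $r_t$. One step of the method then reads
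\[
\underbrace{e_t-\gamma g_t}_{\text{cross term has mean zero}}
\;=\;
\underbrace{(1+\gamma\mu)\,e_{t+1}+\gamma r_t}_{\text{cross term is nonnegative}},
\]
and \emph{the sharp recursion follows by squaring both sides}.

This paper makes the following \emph{contributions}.

\noindent$\bullet$ We prove the convergence theorem of \alg{SPPM-AS} in full, directly from the definitions. The entire proof is Appendix~\ref{app:main}. It also covers the expectation formulation (Appendix~\ref{app:exp}).

\noindent$\bullet$ By keeping the two terms that the proof drops, we obtain an exact formula for the error, and with it the cases of equality.

\noindent$\bullet$ We show that contractivity is not a hidden ingredient. The same proof applies to nonconvex losses whose prox is discontinuous for every stepsize.

\section{Method}

We work in the setting of \citet{yi2024} and write $[n]:=\{1,\dots,n\}$.

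\begin{assumption}\label{asm:diff}
Each $f_i:\R^d\to\R$ is differentiable.
\end{assumption}

\begin{assumption}\label{asm:sc}
Each $f_i$ is $\mu_i$-strongly convex for some $\mu_i>0$:
\begin{equation}\label{eq:sc}
f_i(x)\ge f_i(y)+\ip{\nabla f_i(y)}{x-y}+\frac{\mu_i}{2}\sqn{x-y}\qquad\text{for all }x,y\in\R^d.
\end{equation}
\end{assumption}

\citet{yi2024} state this assumption with a common constant, but their theorem involves individual constants $\mu_i$. The form above covers both readings. Problem~\eqref{eq:problem} has a unique solution $x_\star$, at which $\nabla f$ vanishes.

\subsection{Sampling Distribution}

A cohort is a random set $S\subseteq[n]$ with law $\mathcal S$. Put $p_i:=\Prob(i\in S)$ and $p_C:=\Prob(S=C)$.

\begin{assumption}\label{asm:sampling}
Every $p_i$ is positive, and $p_\emptyset=0$.
\end{assumption}

The loss of a cohort $C$ is
\[
f_C(x):=\sum_{i\in C}\frac{1}{np_i}f_i(x).
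\]

\subsection{Core Algorithm}

Given $x_0\in\R^d$ and $\gamma>0$, \alg{SPPM-AS} draws independent cohorts $S_0,S_1,\ldots\sim\mathcal S$ and sets
\begin{equation}\label{eq:step}
x_{t+1}=\prox_{\gamma f_{S_t}}(x_t):=\argmin_{x\in\R^d}\left\{f_{S_t}(x)+\frac1{2\gamma}\sqn{x-x_t}\right\}.
\end{equation}

\begin{theorem}[Convergence of \alg{SPPM-AS}; \citealp{yi2024,richtarik2024}]\label{thm:main}
Under Assumptions~\ref{asm:diff}--\ref{asm:sampling}, put
\[
\muAS:=\min_{C:\,p_C>0}\ \sum_{i\in C}\frac{\mu_i}{np_i},
\qquad
\sigAS:=\sum_{C:\,p_C>0}p_C\sqn{\nabla f_C(x_\star)}.
\]
For all $x_0\in\R^d$, $\gamma>0$ and $t\ge0$,
\begin{equation}\label{eq:bound}
\E\sqn{x_t-x_\star}\le\left(\frac1{1+\gamma\muAS}\right)^{2t}\sqn{x_0-x_\star}+\frac{\gamma\sigAS}{\gamma\muAS^2+2\muAS}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Theorem interpretation.}
The speed of convergence and the neighborhood in \eqref{eq:bound} are given by
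\[
\rho:=1+\gamma\muAS,
\qquad
R:=\frac{\gamma^2\sigAS}{\rho^2-1}=\frac{\gamma\sigAS}{\gamma\muAS^2+2\muAS}.
\]
The proof tracks the error, the sampling noise and the remainder:
\begin{equation}\label{eq:notation}
e_t:=x_t-x_\star,\qquad
g_t:=\nabla f_{S_t}(x_\star),\qquad
r_t:=\nabla f_{S_t}(x_{t+1})-g_t-\muAS\,e_{t+1}.
\end{equation}
Without the remainder, the method would be the linear recursion $\rho e_{t+1}=e_t-\gamma g_t$, whose mean squared error tends to $R$. Strong convexity ensures that the remainder can only help.

\paragraph{Comparison with the contraction proof.}
Table~\ref{tab:compare} lists what each argument needs when written out from the definitions. The earlier proof is already short, and both arguments arrive at the same scalar recursion, which is tight. The saving lies in reaching that recursion without establishing any property of the map $\prox_{\gamma f_C}$. The change in the last row is only a convenience.

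\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.27\textwidth}}
\toprule
Ingredient & Contraction proof & This paper\\
\midrule
Fixed-point lemma & $x_\star$ is the prox of $x_\star+\gamma g_t$, since a stationary point of the subproblem is its unique minimizer & not used\\
\addlinespace
Contraction lemma & optimality conditions at two inputs, strong monotonicity, Cauchy--Schwarz & not used\\
\addlinespace
Strong convexity & passed to $f_C$, as the hypothesis of the two lemmas & gives the sign of one inner product\\
\addlinespace
One-step bound & combine the two lemmas, then expand a square & square one optimality condition\\
\addlinespace
Recursion & unroll and sum a geometric series & subtract a constant\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The exact error.}
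The proof drops two nonnegative terms per iteration. Keeping them gives an identity (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main},
\[
\E\sqn{e_t}=\rho^{-2t}\sqn{e_0}+(1-\rho^{-2t})R-\sum_{k=0}^{t-1}\rho^{-2(t-k)}\,\E\!\left[2\gamma\rho\ip{r_k}{e_{k+1}}+\gamma^2\sqn{r_k}\right].
\]
The sum is nonnegative. It vanishes if and only if $r_0=\dots=r_{t-1}=0$ almost surely.
\end{corollary}

\paragraph{The prox need not contract.}
The proof uses Assumption~\ref{asm:sc} only through the inequality
\begin{equation}\label{eq:star}
\ip{\nabla f_i(x)-\nabla f_i(x_\star)}{x-x_\star}\ge\mu_i\sqn{x-x_\star}\qquad\text{for all }x\in\R^d.
\end{equation}

\begin{corollary}\label{cor:star}
Let Assumptions~\ref{asm:diff} and~\ref{asm:sampling} hold. Suppose that $\nabla f(x_\star)=0$ and that each $f_i$ satisfies \eqref{eq:star} with $\mu_i>0$. Let $x_{t+1}$ be any stationary point of the objective in \eqref{eq:step}, chosen as a function of $(x_t,S_t)$. Then \eqref{eq:bound} holds.
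\end{corollary}

In this generality the contraction lemma is false, as we verify in Appendix~\ref{app:example}.

\begin{example}\label{ex:discontinuous}
Let $d=1$ and $n=2$, sample one client uniformly, and take
\[
f_i(x)=x^2+\sin x-x\cos x+(-1)^ix.
\]
Corollary~\ref{cor:star} applies with $x_\star=0$ and $\mu_1=\mu_2=1$. However, for every $\gamma>0$, no selection of $\prox_{\gamma f_i}$ is continuous.
\end{example}

\subsection{Arbitrary Sampling Examples}

\citet{sadiev2024} observed that the value $\rho^{-2t}\sqn{e_0}+(1-\rho^{-2t})R$ is attained by affine operators with a common slope. Their example adapts to the usual samplings. Fix $\mu>0$ and vectors $a_1,\dots,a_n$ with sum zero. Let $f_i(x)=\frac{\mu_i}{2}\sqn{x}+\ip{a_i}{x}$, so that $x_\star=0$.

\paragraph{Nice and stratified sampling.}
Here all cohorts have the same size $\tau$. Choose $\mu_i=\mu np_i/\tau$.

\paragraph{Block sampling.}
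Here the possible cohorts $C_1,\dots,C_b$ partition $[n]$. Choose $\mu_i=\mu np_i/|C_j|$ for $i\in C_j$.

\medskip
In both cases $\muAS=\mu$, and $\nabla f_C(x)=\nabla f_C(0)+\mu x$ whenever $p_C>0$. Hence every $r_t$ is zero, and so is the sum in Corollary~\ref{cor:exact}.

\section{Conclusion}

The convergence theorem of \alg{SPPM-AS} follows from squaring the equation that defines a step, once the linear part of the gradient has been separated. Unbiased sampling removes one cross term, and strong convexity fixes the sign of the other. Like the original theorem, our results concern exact proximal steps. They do not address how many local communication rounds are needed to compute such a step.

\appendix

\section{Related Work}

\subsection{Stochastic Proximal Point Method}

Early analyses of the method are due to \citet{bertsekas2011}, \citet{ryu2016} and \citet{patrascu2018}. \citet{asi2019} gave guarantees without smoothness under a restricted form of strong convexity. \citet{khaled2023} found a shorter analysis through contractivity, with rate $(1+\gamma\mu)^{-t}$ and neighborhood $\gamma\sigma_\star^2/\mu$.

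The sharper constants of \eqref{eq:bound} appear in \citet[Theorem~1]{sadiev2024} for monotone inclusions, together with the factor $1-\rho^{-2t}$ and a matching example. \citet[Theorems~2 and~4]{richtarik2024} derive them, also for arbitrary sampling, from a general Lyapunov theorem. \citet{yi2024} prove the bound directly, quoting the contraction lemma. The sampling framework is that of \citet{gower2019}.

\subsection{Sources of the Technique}

Centering the noise at $x_\star$, so that its cross term vanishes, is taken from the contraction proofs. The estimate $\|a+b\|\ge\|a\|$ for $\ip ab\ge0$ has been basic to monotone operator theory since \citet{minty1962}. Subtracting a multiple of the identity from a strongly monotone operator is also classical, and \citet{rockafellar1976} uses it to prove contractivity. Along each sample path, \eqref{eq:sign} and \eqref{eq:key} below imply $\rho\|e_{t+1}\|\le\|e_t-\gamma g_t\|$, which is the inequality that \citet{yi2024} obtain from their two lemmas.

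The computation closest to ours is that of \citet[Eq.~(8)]{condat2024}. They square the optimality condition of \alg{Point-SAGA} and bound the cross term using smoothness and strong convexity. Without smoothness, the cross term alone yields the factor $1+2\gamma\mu$, which is the constant in \citet[Lemma~5]{mishchenko2021} and is too weak for Theorem~\ref{thm:main}. Our contribution is to separate the linear term \emph{before} squaring, so that the factor $(1+\gamma\mu)^2$ requires no further estimate.

Condition~\eqref{eq:star} is a form of strong star-monotonicity. \citet{brito2026} study the deterministic proximal point method under a condition of this kind.

\section{Proofs and Additional Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $e_t$, $g_t$ and $r_t$ be as in \eqref{eq:notation}, and recall that $\rho=1+\gamma\muAS$. Adding \eqref{eq:sc} for the pairs $(x,x_\star)$ and $(x_\star,x)$ gives \eqref{eq:star}. Summing \eqref{eq:star} at $x=x_{t+1}$ over $i\in S_t$, with weights $1/(np_i)$, gives
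\begin{equation}\label{eq:sign}
\ip{r_t}{e_{t+1}}\ge\Big(\sum_{i\in S_t}\frac{\mu_i}{np_i}-\muAS\Big)\sqn{e_{t+1}}\ge0.
\end{equation}
The objective in \eqref{eq:step} has zero gradient at its minimizer, so $x_t=x_{t+1}+\gamma\nabla f_{S_t}(x_{t+1})$. That is,
\begin{equation}\label{eq:key}
e_t-\gamma g_t=\rho\,e_{t+1}+\gamma r_t.
\end{equation}
These vectors take finitely many values, so all expectations exist. The vector $g_t$ depends only on $S_t$ and is therefore independent of $e_t$. Moreover, $\E g_t=\sum_i\frac{p_i}{np_i}\nabla f_i(x_\star)=\nabla f(x_\star)=0$ and $\E\sqn{g_t}=\sigAS$. Hence
\begin{equation}\label{eq:square}
\E\sqn{e_t}+\gamma^2\sigAS
=\E\sqn{e_t-\gamma g_t}
\overset{\eqref{eq:key}}{=}\E\sqn{\rho\,e_{t+1}+\gamma r_t}
\overset{\eqref{eq:sign}}{\ge}\rho^2\,\E\sqn{e_{t+1}}.
\end{equation}
Subtracting $R+\gamma^2\sigAS=\rho^2R$ from both ends shows that $\rho^{2t}\big(\E\sqn{e_t}-R\big)$ is nonincreasing in $t$. It is thus at most $\sqn{e_0}-R\le\sqn{e_0}$, which is \eqref{eq:bound}.
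\end{proof}

\subsection{Theory for the Expectation Formulation}\label{app:exp}

\citet{yi2024} also state their theorem for $f=\E_{\xi\sim\mathcal D}[f_\xi]$, with clients indexed by $\mathbb N$ and finite cohorts. Write $w_i:=\Prob(\xi=i)$, so that $f_C=\sum_{i\in C}\frac{w_i}{p_i}f_i$. As they do, we assume that gradient and expectation commute. In particular, $\sum_iw_i\nabla f_i(x_\star)$ converges absolutely to $\nabla f(x_\star)=0$. Set
\[
\muAS:=\inf_{C:\,p_C>0}\ \sum_{i\in C}\frac{w_i\mu_i}{p_i},
\]
and define $\sigAS$ as before. The right-hand side of \eqref{eq:bound} is defined and finite only if $\muAS>0$ and $\sigAS<\infty$, so we assume both.

The proof in Appendix~\ref{app:main} then applies with $w_i$ in place of $1/n$, after two checks. First,
\[
\E g_t=\sum_Cp_C\sum_{i\in C}\frac{w_i}{p_i}\nabla f_i(x_\star)=\sum_iw_i\nabla f_i(x_\star)=0,
\]
where absolute convergence justifies exchanging the sums. Second, if $\E\sqn{e_t}<\infty$, then $\ip{e_t}{g_t}$ is integrable, so \eqref{eq:square} is valid and gives $\E\sqn{e_{t+1}}<\infty$. By induction, \eqref{eq:square} holds for all $t$, and \eqref{eq:bound} follows.

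\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:star}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The gap in the inequality of \eqref{eq:square} at step $k$ is
\[
D_k:=\E\big[2\gamma\rho\ip{r_k}{e_{k+1}}+\gamma^2\sqn{r_k}\big].
\]
Therefore
\[
\rho^{2(k+1)}\big(\E\sqn{e_{k+1}}-R\big)=\rho^{2k}\big(\E\sqn{e_k}-R\big)-\rho^{2k}D_k.
\]
Summing over $k<t$ and dividing by $\rho^{2t}$ gives the formula. By \eqref{eq:sign}, $D_k\ge\gamma^2\,\E\sqn{r_k}$. So $D_k\ge0$, with equality exactly when $r_k=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
Inequality~\eqref{eq:star} is now a hypothesis, and \eqref{eq:key} says precisely that $x_{t+1}$ is stationary. The vector $e_t$ is still a function of $S_0,\dots,S_{t-1}$, and $\E g_t=\nabla f(x_\star)=0$. The rest of Appendix~\ref{app:main} is unchanged.
\end{proof}

\subsection{Proof of Example~\ref{ex:discontinuous}}\label{app:example}

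\begin{proof}
Since $np_i=1$, we have $f_{\{i\}}=f_i$. From $f_i'(x)=x(2+\sin x)+(-1)^i$ we get $f'(0)=0$ and
\[
\big(f_i'(x)-f_i'(0)\big)\,x=x^2(2+\sin x)\ge x^2,
\]
which is \eqref{eq:star} with $\mu_i=1$. Each $f_i$ is continuous and coercive, so the proximal subproblems have minimizers.

Suppose that $P:\R\to\R$ is a continuous selection of $\prox_{\gamma f_i}$, and let $G(z):=z+\gamma f_i'(z)$. Stationarity gives $G(P(y))=y$ for all $y$. Thus $P$ is injective, and hence strictly monotone. Since $G$ is bounded on bounded sets, $|P(y)|\to\infty$ as $|y|\to\infty$. So $P$ is a monotone bijection of $\R$, and its inverse $G$ is monotone too. But $G'(2\pi k)=1+\gamma(2+2\pi k)$ takes both signs as $k$ ranges over the integers, a contradiction.
\end{proof}

\end{document}
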